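\documentclass[twoside]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\st}[3]{\langle #1;#2\mid #3\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\elab}{\mathsf{elab}}
\newcommand{\ree}{\mathsf{r}}
\newcommand{\aee}{\mathsf{a}}
\newcommand{\hee}{\mathsf{h}}
\newcommand{\gee}{\mathsf{g}}
\newcommand{\pee}{\mathsf{p}}
\newcommand{\dee}{\mathsf{D}}
\newcommand{\val}{\mathcal{I}}
\newcommand{\fa}{\mathfrak{A}}
\newcommand{\fb}{\mathfrak{B}}
\newcommand{\tm}{\mathfrak{T}}
\newcommand{\sqq}{\sqsubseteq}
\newcommand{\case}[1]{\par\medskip\noindent\underline{#1}:\ }

\begin{document}

\title{Uniform Algebras Revisited:\\[0.5em]
{\large A Short Constructive Proof of Soundness and Completeness\\
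for Simply Typed $\lambda$Prolog}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\tableofcontents

\begin{abstract}
We give a short proof of the soundness and completeness theorem of Amato,
DeMarco and Lipton for higher-order hereditary Harrop formulas. A
program-goal pair has a successful resolution with identity answer if and
only if it is true in all uniform algebras, if and only if it appears at a
finite stage of the bottom-up operator. The setting is theirs: simple types,
quantification over positive terms, and resolution with arbitrary
level-respecting unifiers and witnesses. We define the term model
inductively, with an infinitary rule for universal goals, and so avoid their
lemmas on transforming resolutions. The proof is constructive. Their
soundness inequality for unfinished resolutions is false as printed, and we
prove a corrected form of it.
\end{abstract}

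\section{Preface}

Higher-order hereditary Harrop formulas (HOHH), the logical core of
$\lambda$Prolog, allow implications and universal quantifiers in goals
\cite{MNPS}. Solving an implication enlarges the program, and solving a
universal goal enlarges the signature. Nadathur's proof procedure
\cite{Nadathur} records the growth of the signature by giving numerical
labels to constants and variables.

Miller \cite{Miller} modelled implications in goals by indexing truth over
programs, and built a model by a fixed point construction in the tradition of
van Emden and Kowalski \cite{vEK}. DeMarco \cite{DeMarco} carried this over
to HOHH. For languages with constraints there are the semantics of
Garc\'{\i}a-D\'{\i}az and Nieva \cite{GN} and, at higher order, of Lipton and
Nieva \cite{LN}. Building on \cite{DeMarco}, Amato, DeMarco and Lipton
\cite{ADL} show that labelled resolution is sound and complete for
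\emph{uniform algebras}, and that the least term model is reached by
iterating an operator $\omega$ times. By a second, constructive argument they
show that valid program-goal pairs have uniform proofs. These are the results
we reprove (Theorems~\ref{thm:sound} and~\ref{thm:main},
Corollary~\ref{cor:uniform}).

\paragraph{The universal quantifier}
Resolution solves $\forall x.G$ at \emph{one new constant of the next level}.
A uniform algebra evaluates it at \emph{all elements of the present level}.
The term model of \cite{ADL} is built on the first reading and must then be
shown to obey the second. For this, Sections~2.6 and~2.7 of that paper spend
some thirteen pages on operations on resolutions: renaming variables and
constants, flattening, specializing, replacing constants, and lowering and
raising levels. Section~4 adds a lattice of weak valuations, a continuity
proof and a second soundness proof. Taking derivability itself as the
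valuation, a shortcut mentioned there, leaves the same quantifier condition
to be checked.

We start from the second reading. The conditions on a valuation, read as
rules, generate a set $M$ of states, and $M$ satisfies the quantifier
equations by construction. Let $I^*$ be the union of the finite stages of the
operator, and let $E$ be the set of states that resolution can remove in any
context. The proof is the cycle
\[
  M\ \subseteq\ I^*\ \subseteq\ E\ \subseteq\ M .
\]
The first inclusion uses a single premiss of the infinitary rule. The second
performs one resolution step for each rule, choosing fresh symbols when they
are needed. The third is soundness, which we prove within one level of a
model. Monotonicity of $M$ in the level and the fixed point property of $I^*$
then follow from the cycle. Resolutions are only read or extended, and never
transformed.

\paragraph{Sources of the method}
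The tools are familiar: inductive definitions \cite{Aczel}, the $\omega$-rule
\cite{Schuette}, and induction hypotheses that range over all substitutions,
as in proofs by logical relations \cite{Mitchell}. Requiring a premiss for
\emph{every} fresh name is a device of McKinna and Pollack \cite{MP}. The
extension of a substitution in Lemma~\ref{lem:finite} is the usual treatment
of an eigenvariable. Gheorghiu \cite{Gheorghiu} uses it for a second-order
hereditary Harrop language with quantification over atoms. Our contribution
is the arrangement of these tools into the cycle above.

No result of \cite{ADL} is used. We assume only normal forms for the simply
typed $\lambda$-calculus and two standard properties of its models, recalled
in Section~\ref{sec:ua}. The Appendix records how we read some informal
points of \cite{ADL}, and explains why soundness for unfinished resolutions
has to be restated.

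\section{Syntax and Resolution}

\subsection{Programs and Goals}

Besides non-logical base types such as $\iota$, there are five types of
formulas: $\ree$ (rigid atoms), $\aee$ (atoms), $\hee$ (positive formulas),
$\gee$ (goals) and $\pee$ (programs). The inclusions
$\ree\subseteq\aee\subseteq\hee\subseteq\gee$ and $\ree\subseteq\pee$ are
left tacit. A simple type is \emph{positive} if none of $\ree,\gee,\pee$
occurs in it, and a \emph{positive term} is a term of positive type. All
variables, free or bound, have positive types. Terms are built by application
and abstraction from bound variables and the following symbols.
\begin{itemize}
\item \emph{Parameters}: logic variables, and non-logical constants of
positive type.
\item \emph{Predicate constants}, of types
$\alpha_1\to\cdots\to\alpha_n\to\ree$ with all $\alpha_m$ positive.
\item The goal constructors $\top,\wedge,\vee$ and
$\Sigma,\Pi:(\alpha\to\gee)\to\gee$, which restrict to $\hee$, together with
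${\supset}:\pee\to\gee\to\gee$.
\item The program constructors $\top_\pee$, $\wedge$,
$\Pi:(\alpha\to\pee)\to\pee$ and ${\supset}:\gee\to\ree\to\pee$.
\end{itemize}
Here $\alpha$ is positive. Nothing below depends on whether $\Pi$ is admitted
at $\hee$. We write $\exists x.G$ for $\Sigma\lambda x.G$, and likewise
$\forall$ for $\Pi$.

Terms are identified up to $\alpha\beta\eta$-conversion. The constant
$\top_\pee$ is the empty program, and $\top_\pee\wedge D$ and
$D\wedge\top_\pee$ both mean $D$. Deleting these units commutes with
substitution, since no variable has a type involving $\pee$. The normal forms
of types $\pee$ and $\gee$ are
\begin{align*}
D&::=\top_\pee\mid K\mid D\wedge D\mid\forall x.D,
  \qquad\qquad K::=R\mid G\supset R,\\
G&::=\top\mid A\mid G\wedge G\mid G\vee G\mid D\supset G\mid
  \exists x.G\mid\forall x.G,
\end{align*}
where $A$ has a non-logical head and $R$ has a predicate constant as its
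head. A \emph{program} $P$ is a term of type $\pee$.

\subsection{Levels and Clauses}

Each parameter and each predicate constant has a \emph{label} in $\mathbb N$.
There is a countably infinite supply of each kind of symbol at each admissible
type and each label. Logical constants have label $0$. The \emph{level} of a
term is the largest label in its normal form, or $0$ if there is none.

Substitutions act on logic variables, preserve types and have finite support.
They are written on the right and composed from left to right. We write
\[
  \sigma:i\to j
\]
if $i\le j$ and $\sigma$ takes variables of label at most $i$ to terms of
level at most $j$. We call $\sigma$ \emph{legal} if $\sigma:i\to i$ for every
$i$. Legal substitutions are closed under composition.

\begin{defn}
The \emph{elaboration} of a program is given by
$\elab(\top_\pee)=\varnothing$, $\elab(K)=\{K\}$,
$\elab(D\wedge D')=\elab(D)\cup\elab(D')$ and
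$\elab(\forall x.D)=\{\forall x.C: C\in\elab(D)\}$. For $P$ of level at most
$i$, the \emph{extension} of $P$ is
\[
 [i;P]=\{K[\vec t/\vec x]:\ \forall\vec x.K\in\elab(P),\
         \vec t\text{ of level at most }i\}.
\]
\end{defn}

Substitution does not change the \emph{skeleton} of a program, that is, the
tree of conjunctions and quantifiers above its clauses $K$. Thus
$\elab(P\sigma)=\elab(P)\sigma$, and therefore
\begin{gather}
[i;K]=\{K\},\qquad [i;D\wedge D']=[i;D]\cup[i;D'],\qquad
[i;\Pi f]=\textstyle\bigcup_t\,[i;f\,t],\label{eq:ext}\\
K\in[i;P]\ \text{ and }\ \sigma:i\to j\quad\Longrightarrow\quad
K\sigma\in[j;P\sigma].\label{eq:extsub}
\end{gather}
The union in \eqref{eq:ext} is over terms of level at most $i$. For
\eqref{eq:extsub}, replace the witnesses $\vec t$ by $\vec t\sigma$.

\subsection{The Proof Procedure}

A \emph{state} is a triple $\st iPG$ in which $P$ and $G$ have level at most
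the \emph{index} $i$. A \emph{state vector} is a finite list of states. We
write $\otimes$ for concatenation and $\Box$ for the empty vector. A
resolution step selects a state $\st iPG$, replaces it as shown below, and
then applies a legal substitution $\gamma$ to the whole vector. Where
$\gamma$ is not mentioned, it is the identity.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{llll}
\text{step}&\text{goal}&\text{replacement}&\text{condition}\\\hline
\textbf{null}&\top&\Box&\\
\textbf{true}&A&\st iP\top&A\gamma=\top\\
\textbf{axiom}&R&\Box&
   \forall\vec x.R'\in\elab(P),\ R\gamma=R'\delta\gamma\\
\textbf{backchain}&R&\st iP{G'\delta}&
   \forall\vec x.(G'\supset R')\in\elab(P),\ R\gamma=R'\delta\gamma\\
\textbf{and}&G_1\wedge G_2&\st iP{G_1}\otimes\st iP{G_2}&\\
\textbf{or}&G_1\vee G_2&\st iP{G_m}&m\in\{1,2\}\\
\textbf{augment}&D\supset G'&\st i{P\wedge D}{G'}&\\
\textbf{instance}&\Sigma f&\st iP{f\,t}&t\text{ of level at most }i\\
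\textbf{generic}&\Pi f&\st{i+1}P{f\,c}&c\text{ a fresh constant of label }i+1
\end{array}
\]
Here $\delta=[\vec w/\vec x]$ for distinct fresh variables $\vec w$ of label
at most $i$, and $c$ is a parameter of the argument type of $f$. A symbol is
\emph{fresh} if it has not yet occurred in the sequence of steps.

A \emph{resolution} is a finite sequence of steps. Its \emph{answer} is the
composite of their substitutions, restricted to the variables of the first
vector. It is \emph{successful} if it ends in $\Box$.

This is the system RES(t) of \cite{ADL}. There a program is a finite set of
formulas, to which \textbf{augment} adds $D$. The steps consult a program
only through $\elab$, so a set and any conjunction of its members have the
same resolutions.

\section{Semantics}

\subsection{Uniform Algebras}\label{sec:ua}

\begin{defn}
A \emph{uniform applicative structure} has a \emph{layer}
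$\dee_i=(\dee_{i,\beta})_\beta$ for each $i\in\mathbb N$. Each layer is an
extensional typed applicative structure, with application written $f\cdot d$,
and is included in the next by maps that preserve application. A constant $c$
of label $i$ has an interpretation $\bar c$ in $\dee_i$; we omit the bar on
logical constants. The inclusions between formula types hold between their
carriers, and the connectives at $\hee$ agree with those at $\gee$. Each
$\dee_{i,\pee}$ has $\top_\pee$ as a unit for $\wedge$, and carries a
preorder such that
\begin{equation}\label{eq:pre}
p\sqq p\wedge q,\qquad p\wedge q\sqq q\wedge p,\qquad f\cdot d\sqq\Pi\cdot f .
\end{equation}
\end{defn}

An \emph{assignment} $\varphi$ gives each variable of label $i$ a value of
its type in $\dee_i$. We require every term $t$ of level at most $i$ to have
a denotation $\sem t_\varphi$ in $\dee_i$, with
\[
\sem x_\varphi=\varphi(x),\quad \sem c_\varphi=\bar c,\quad
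\sem{s\,t}_\varphi=\sem s_\varphi\cdot\sem t_\varphi,\quad
\sem{\lambda x.t}_\varphi\cdot d=\sem{t[y/x]}_{\varphi[y:=d]},
\]
where $d$ lies in $\dee_i$ and $y$ is a new variable of label $i$. So each
layer is a Henkin model. As in any such model \cite[Chapter~4]{Mitchell},
$\sem t_\varphi$ depends only on the values of the variables free in $t$, and
$\sem{t[s/y]}_\varphi=\sem t_{\varphi[y:=\sem s_\varphi]}$ when the level of
$s$ is at most the label of $y$.

\begin{defn}
A \emph{uniform algebra} consists of such a structure with its denotations, a
distributive lattice $\Omega$ with top, and a \emph{valuation}. The latter is
a family of maps $\val_i:\dee_{i,\pee}\times\dee_{i,\gee}\to\Omega$ with the
following properties, in which $r$ ranges over $\dee_{i,\ree}$ and the
indicated joins and meets must exist.
\begin{gather}
\val_i(p,\top)=\top_\Omega,\qquad \val_i(r,r)=\top_\Omega,\label{v:top}\\
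\val_i(p,g\wedge g')=\val_i(p,g)\wedge\val_i(p,g'),\qquad
\val_i(p,g\vee g')=\val_i(p,g)\vee\val_i(p,g'),\label{v:andor}\\
\val_i(p,q\supset g)=\val_i(p\wedge q,g),\label{v:imp}\\
\val_i(p,\Sigma\cdot f)=\bigvee_{d\in\dee_{i,\alpha}}\val_i(p,f\cdot d),\qquad
\val_i(p,\Pi\cdot f)=\bigwedge_{d\in\dee_{i,\alpha}}\val_i(p,f\cdot d),
   \label{v:quant}\\
p\sqq p'\ \Longrightarrow\ \val_i(p,g)\le\val_i(p',g),\label{v:weak}\\
(g\supset r)\sqq p\ \Longrightarrow\ \val_i(p,g)\le\val_i(p,r),\label{v:back}\\
\val_i(p,g)\le\val_{i+1}(p,g).\label{v:mono}
\end{gather}
If \eqref{v:mono} is not required, we speak of a \emph{pre-algebra}. A state
$\st iPG$ is \emph{true} if
$\val_i(\sem P_\varphi,\sem G_\varphi)=\top_\Omega$ for every assignment
$\varphi$.
\end{defn}

\subsection{Soundness}

A resolution may pass through many levels, but we evaluate all of it in one
layer $\dee_k$ of a pre-algebra. An \emph{environment} $\rho$ gives a value
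in $\dee_k$ to every parameter, variable or constant, whatever its label. Any
term $t$ then has a value $|t|_\rho$ in $\dee_k$, obtained as follows.
Replace each predicate constant of label above $k$ by a fixed one of the same
type and label $0$. Replace the parameters by distinct variables of label
$k$, assign to these the values given by $\rho$, and take the denotation.

By the two properties of Henkin models just recalled, the choice of variables
does not matter, $|s\,t|_\rho=|s|_\rho\cdot|t|_\rho$, and $|t|_\rho$ depends
only on the values of the parameters in $t$. Also $|t|_\rho=\sem t_\varphi$
if $t$ has level at most $k$ and $\rho$ agrees with $\sem{-}_\varphi$ on the
parameters of label at most $k$.

For $u\in\Omega$, call $\st iPG$ \emph{$(k,u)$-valid} if
$u\le\val_k(|P|_\rho,|G|_\rho)$ for every environment $\rho$ in $\dee_k$. The
index $i$ plays no part in this definition.

\begin{thm}[Soundness]\label{thm:sound}
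Suppose there is a resolution from $\fa$ to $\fb$ with answer $\theta$. The
following hold in every pre-algebra, and so in every uniform algebra.
\begin{enumerate}
\item[(i)] If all states of $\fb$ are $(k,u)$-valid, so are all states of
$\fa\theta$.
\item[(ii)] If $\fb=\Box$, all states of $\fa\theta$ are true.
\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{eq:pre} we have $|D_m|_\rho\sqq|D_1\wedge D_2|_\rho$ and
$|f\,t|_\rho\sqq|\Pi f|_\rho$. Induction on the skeleton of $P$, using
\eqref{eq:ext}, therefore gives
\begin{equation}\label{eq:below}
K\in[i;P]\quad\Longrightarrow\quad|K|_\rho\sqq|P|_\rho .
\end{equation}

We prove (i) by induction on the length of the resolution, length $0$ being
trivial. We may take $\theta$ to be the unrestricted composite, which is
legal and has the same effect on $\fa$. Let the first step select
$S=\st iPG$. By the induction hypothesis, $S'\theta$ is $(k,u)$-valid
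whenever $S'$ is an unselected state of $\fa$ or belongs to the replacement
of $S$. It remains to consider $S\theta$.

\case{null, true}
Here $G\theta=\top$, and \eqref{v:top} applies.

\case{axiom}
Since $R'\delta\in[i;P]$, we have $R\theta=R'\delta\theta\in[i;P\theta]$ by
\eqref{eq:extsub}. Apply \eqref{eq:below}, \eqref{v:top} and \eqref{v:weak}.

\case{backchain}
In the same way $(G'\delta\theta\supset R\theta)\in[i;P\theta]$. Apply
\eqref{eq:below} and \eqref{v:back}.

\case{and, or, augment, instance}
Apply the equation for the connective among
\eqref{v:andor}--\eqref{v:quant}. For \textbf{instance}, take
$d=|t\theta|_\rho$ in the join.

\case{generic}
Here $G=\Pi f$. As $\theta$ is legal, $P\theta$ and $f\theta$ have level at
most $i$, so $c$ occurs in neither. Given $\rho$ and $d\in\dee_{k,\alpha}$,
the validity of $\st{i+1}{P\theta}{(f\theta)\,c}$ at $\rho[c:=d]$ yields
\[
  u\le\val_k(|P\theta|_\rho,\ |f\theta|_\rho\cdot d).
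\]
Take the meet over $d$ and use \eqref{v:quant}.

\medskip
For (ii), take a state of $\fa\theta$, of index $k$, and an assignment
$\varphi$. By (i) the state is $(k,\top_\Omega)$-valid. Let $\rho$ agree with
$\sem{-}_\varphi$ on parameters of label at most $k$, and give each other
parameter the value of a fixed constant of its type and of label $0$.
Validity at $\rho$ is truth at $\varphi$.
\end{proof}

\section{Completeness}

Consider the following seven \emph{basic rules} on states.
\begin{gather*}
\frac{}{\st iP\top}\qquad
\frac{}{\st iPR}\ \ R\in[i;P]\qquad
\frac{\st iPG}{\st iPR}\ \ (G\supset R)\in[i;P]\\[1.5ex]
\frac{\st iP{G_1}\quad\st iP{G_2}}{\st iP{G_1\wedge G_2}}\qquad
\frac{\st iP{G_m}}{\st iP{G_1\vee G_2}}\qquad
\frac{\st i{P\wedge D}G}{\st iP{D\supset G}}\qquad
\frac{\st iP{f\,t}}{\st iP{\Sigma f}}
\end{gather*}
For universal goals there are two rules, one for each reading of the
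quantifier:
\[
\frac{\st iP{f\,t}\ \text{ for all }t}{\st iP{\Pi f}}\ (\forall_\omega)
\qquad\qquad
\frac{\st{i+1}P{f\,c}\ \text{ for all }c}{\st iP{\Pi f}}\ (\forall_c).
\]
Throughout, $t$ ranges over terms of level at most $i$ and $c$ over constant
parameters of label $i+1$, of the argument type of $f$.

\begin{defn}
Let $M$ be the least set of states closed under the basic rules and
$(\forall_\omega)$. For a set $X$ of states, let $T(X)$ consist of the
conclusions of the basic rules and of $(\forall_c)$ whose premisses all lie
in $X$. Put $T^n=T^n(\varnothing)$ and $I^*=\bigcup_nT^n$.
\end{defn}

Since $T$ is monotone, the sets $T^n$ increase, and
\begin{equation}\label{eq:ind}
T(X)\subseteq X\quad\Longrightarrow\quad I^*\subseteq X .
\end{equation}
The set $M$ is the intersection of all closed sets. Its definition does not
need $f\,t$ to be simpler than $\Pi f$, so impredicativity is no obstacle.

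\subsection{The Term Model}

Let $\dee_{i,\beta}$ be the set of terms of type $\beta$ and level at most
$i$, with syntactic application. Constants denote themselves, and
$\sem t_\varphi=t\varphi$. In layer $i$, let $P\sqq P'$ mean
$[i;P]\subseteq[i;P']$. Then \eqref{eq:pre} follows from \eqref{eq:ext}.

This \emph{term structure} is extensional. If $\beta$ is positive, a term of
type $\beta\to\beta'$ is recovered by $\eta$ from its application to a new
variable. If not, the term cannot be an abstraction and is a partially
applied logical constant. It can then be read off from its application to an
argument (to $\top_\pee$, when $\beta=\pee$).

Let $\Omega$ be the power set of $\{*\}$, which classically is the
two-element lattice. We write $\tm$ for the term structure together with the
maps
\[
  \val_i(P,G)=\{*:\st iPG\in M\}.
\]

\begin{lem}\label{lem:model}
$\tm$ is a pre-algebra.
\end{lem}

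\begin{proof}
As $M$ is the least closed set, a state lies in $M$ exactly when it is the
conclusion of a rule whose premisses lie in $M$. A compound goal can be
concluded only by the rule for its main connective. This gives
\eqref{v:andor}--\eqref{v:quant}. The first three basic rules give
\eqref{v:top} and \eqref{v:back}, because $K\sqq P$ means $K\in[i;P]$.

Condition \eqref{v:weak} follows by induction on the generation of $M$, for
all $P'$ at once. No rule changes $i$, the side conditions persist when
$[i;P]$ grows, and $P\sqq P'$ implies $P\wedge D\sqq P'\wedge D$.
\end{proof}

\subsection{From the Model to Resolution}

\begin{lem}[Finite stages]\label{lem:finite}
If $\st iPG\in M$, there is an $n$ such that $\st j{P\sigma}{G\sigma}\in T^n$
for all $j$ and all $\sigma:i\to j$.
\end{lem}

\begin{proof}
We argue by induction on the generation of $M$.

\case{basic rules}
Applying $\sigma$ and changing the index to $j$ turns an instance of a basic
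rule into an instance of the same rule. For the two atomic rules this is
\eqref{eq:extsub}, and for the existential rule the witness becomes
$t\sigma$. There are at most two premisses, so we take any $n\ge1$ that
exceeds their bounds.

\case{rule $(\forall_\omega)$}
Let $G=\Pi f$. Choose a variable $y$ of label $i$ that occurs in neither $P$
nor $f$, and let $n$ be the bound for the premiss $\st iP{f\,y}$. Let
$\sigma:i\to j$, and let $c$ be any constant of label $j+1$ and of the type
of $y$. The substitution $\sigma'$ that sends $y$ to $c$ and otherwise agrees
with $\sigma$ satisfies $\sigma':i\to j+1$. Hence
\[
  \st{j+1}{P\sigma}{(f\sigma)\,c}=\st{j+1}{P\sigma'}{(f\,y)\sigma'}\in T^n .
\]
As $c$ was arbitrary, $(\forall_c)$ gives
$\st j{P\sigma}{(\Pi f)\sigma}\in T^{n+1}$.
\end{proof}

Call a state $S$ \emph{erasable} if every resolution ending in a vector
$\fa\otimes S\otimes\fb$ can be continued to one ending in $\fa\otimes\fb$,
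by steps whose substitutions move only variables fresh at that step. Let $E$
be the set of erasable states.

\begin{lem}[Execution]\label{lem:exec}
$T(E)\subseteq E$.
\end{lem}

\begin{proof}
Let $S$ be the conclusion of a basic rule or of $(\forall_c)$, with erasable
premisses, and let a resolution end in $\fa\otimes S\otimes\fb$. It is enough
to find one step that moves only fresh variables and replaces $S$ by zero,
one or two of these premisses. Such a step leaves $\fa$ and $\fb$ unchanged,
and we can then erase the premisses in turn.

\case{$\top,\wedge,\vee,\supset,\Sigma$}
Use \textbf{null}, \textbf{and}, \textbf{or}, \textbf{augment} or
\textbf{instance}, respectively.

\case{rule $(\forall_c)$}
Use \textbf{generic} with any fresh constant of the required label and type.
The rule has a premiss for each of them.

\case{atomic rules}
The side condition is witnessed by some $K[\vec t/\vec x]$, with
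$\forall\vec x.K\in\elab(P)$ and $\vec t$ of level at most $i$. Choose fresh
variables $\vec w$ of label $i$ that do not occur in $\vec t$. Put
$\delta=[\vec w/\vec x]$ and $\gamma=[\vec t/\vec w]$. Then $\gamma$ is
legal, it fixes the current vector, and $K\delta\gamma=K[\vec t/\vec x]$. So
\textbf{axiom} or \textbf{backchain} is the required step.
\end{proof}

\begin{thm}[Completeness]\label{thm:main}
For any state $S$, with or without free variables, the following are
equivalent.
\begin{enumerate}
\item[(a)] $S$ has a successful resolution with identity answer.
\item[(b)] $S$ is true in every uniform algebra.
\item[(c)] $S\in M$.
\item[(d)] $S\in I^*$.
\end{enumerate}
Moreover, $I^*$ is the least fixed point of $T$, and $\tm$ is a uniform
algebra whose valuation is the least one on the term structure with values
in the power set of $\{*\}$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:finite}, with $\sigma$ the identity, gives $M\subseteq I^*$.
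Lemma~\ref{lem:exec} and \eqref{eq:ind} give $I^*\subseteq E$. An erasable
state satisfies (a): continue the resolution of length $0$ that consists of
this state alone. A state satisfying (a) is true in the pre-algebra $\tm$ by
Theorem~\ref{thm:sound}(ii), and at the identity assignment this says that it
lies in $M$. Thus $M=I^*=E$, and (a), (c) and (d) are equivalent.

If $\st iPG\in M$, apply Lemma~\ref{lem:finite} to the identity, viewed as a
substitution $i\to i+1$. We obtain $\st{i+1}PG\in I^*=M$. This is
\eqref{v:mono}, so $\tm$ is a uniform algebra, and (b) implies (c).
Theorem~\ref{thm:sound}(ii) shows that (a) implies (b).

Next, $T(I^*)=T(E)\subseteq E=I^*$, and $T^{n+1}\subseteq T(I^*)$ for all
$n$. So $I^*$ is a fixed point, and it is the least by \eqref{eq:ind}.
Finally, for any valuation on the term structure, the states of value
$\top_\Omega$ are closed under the basic rules and $(\forall_\omega)$, by
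\eqref{v:top}--\eqref{v:back}. They therefore include $M$.
\end{proof}

\section{Some Consequences}

\subsection{Constructive Completeness and Uniform Proofs}

We have used neither excluded middle nor choice. Case distinctions concern
finite syntax or the last rule applied. A fresh symbol can be taken to be the
first one outside a given finite list. The power set of $\{*\}$ is
constructively a complete Heyting algebra, whose joins and meets express
existential and universal quantification. Theorems~\ref{thm:sound}
and~\ref{thm:main} thus hold in the intuitionistic set theory IZF, which is
the metatheory of \cite[Section~5.2]{ADL}.

So does the next result. In \cite{ADL} it is obtained from a Lindenbaum
algebra, its ideal completion and the uniformity theorem of \cite{MNPS}. A
\emph{uniform proof} is a cut-free intuitionistic sequent proof, with
positive witnesses, in which every sequent with a non-atomic consequent is
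concluded by a right rule. Antecedents are sets of program formulas and
consequents are goals.

\begin{cor}\label{cor:uniform}
Let $\Gamma$ be a finite set of program formulas. If the state
$\st i{\bigwedge\Gamma}G$ is true in every uniform algebra, then
$\Gamma\vdash G$ has a uniform proof.
\end{cor}

\begin{proof}
Let $U$ be the set of states $\st jPH$ such that $\Delta\vdash H$ has a
uniform proof for every finite set $\Delta$ of program formulas of level at
most $j$ with $\elab(P)\subseteq\elab(\bigwedge\Delta)$. By
Theorem~\ref{thm:main} and \eqref{eq:ind}, it suffices to show
$T(U)\subseteq U$.

For a non-atomic goal use the corresponding right rule. In the case of
$(\forall_c)$, any one premiss serves, since its constant has label $j+1$ and
so does not occur in the conclusion.

For an atomic goal $R$, let $K\in[j;P]$ be the clause used. Read $\wedge_L$
and $\forall_L$ upwards, retaining their principal formulas. By
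\eqref{eq:ext} they lead from $\Delta\vdash R$ to some $\Delta'\vdash R$ of
level at most $j$ with $\Delta\cup\{K\}\subseteq\Delta'$. If $K=R$, this is
an axiom. If $K=(H'\supset R)$, it follows by $\supset_L$ from
$\Delta'\vdash H'$, which the premiss provides, and the axiom
$\Delta',R\vdash R$.
\end{proof}

\subsection{Other Objects of Truth Values}

Completeness for a fixed $\Omega$ is stated in \cite[Section~4]{ADL} for
complete Heyting algebras with a join-irreducible top. With classical
reasoning, any non-trivial $\Omega$ will do.

\begin{cor}
Let $\Omega$ be a distributive lattice with top, and with an element
$b\ne\top_\Omega$. Classically, a state that is true in all $\Omega$-valued
uniform algebras on the term structure has a successful resolution with
identity answer.
\end{cor}

\begin{proof}
Give the states in $M$ the value $\top_\Omega$ and all others the value $b$.
The inclusion of $\{b,\top_\Omega\}$ in $\Omega$ preserves non-empty joins
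and meets, so by Theorem~\ref{thm:main} this is a valuation. A state true for
it lies in $M$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Comparison of Definitions}

We have fixed three points that are informal in \cite{ADL}. First, the type
inclusions are tacit in both syntax and semantics, and quantifiers range over
positive types. Only rigid atoms count as programs, as in the grammar and the
structures of that paper. Second, the empty program is a term, so that the
term structure has the unit which the definition requires. Third, $[i;P]$
contains the clauses without a body; in the notation of \cite{ADL} they
should be read as $R\leftarrow\top$.

With this reading our $I^*$ is the $I^*$ of \cite[Section~4]{ADL}. Regard the
iterates used there as sets $J_n$ of states. They differ from ours in three
ways: $J_0$ consists of the states with goal $\top$, atomic states are
carried over from one stage to the next, and a universal goal is tested at
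just one constant of the next label. By induction, each $J_n$ is invariant
under exchanging two constant parameters of the same type and label, so
testing one constant amounts to testing all. Hence
$T(J_n)\subseteq J_{n+1}\subseteq T(J_n)\cup J_n$. This gives
$T^n\subseteq J_n\subseteq T^{n+1}$ for every $n$, and the unions agree.

\subsection{Unfinished Resolutions}

Let $\sem\fa_\varphi$ be the meet of the values
$\val_i(\sem P_\varphi,\sem G_\varphi)$ of the states of $\fa$. The soundness
theorem in \cite[Section~3.4]{ADL} asserts that
\begin{equation}\label{eq:printed}
  \sem\fb_\varphi\le\sem{\fa\theta}_\varphi
\end{equation}
for every resolution from $\fa$ to $\fb$ with answer $\theta$.

For successful resolutions this is Theorem~\ref{thm:sound}(ii). It also holds
for resolutions without \textbf{generic} steps, by the same induction. Each
of the other cases compares $S\theta$ with its replacement at a single
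environment, and we may take the layer to be the index of $S$.

In general, however, \eqref{eq:printed} is false. Take $q:\iota\to\ree$ and
distinct constants $a,b:\iota$, all of label $0$, and consider the
\textbf{generic} step
\[
  \st0{q\,a}{\forall x.\,q\,x}\ \leadsto\ \st1{q\,a}{q\,c}.
\]
Alter $\tm$ by interpreting $c$ as $a$, so that
$\sem t_\varphi=t[a/c]\varphi$. The conditions on a valuation do not mention
non-logical constants, so this is still a uniform algebra. The second state
has value $\val_1(q\,a,q\,a)=\top_\Omega$. The first does not, because no
rule concludes $\st0{q\,a}{q\,b}$. Theorem~\ref{thm:sound}(i) repairs the
statement by working in one layer and letting the value of $c$ vary.

\end{document}
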